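# A Short Proof of Convergence for Goal-HSVI

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Goal-POMDP, an agent with partial information pays a positive cost for every step until it reaches an observable target. For finite models in which the target is reachable from every state, Horák, Bošanský and Chatterjee showed that their basic Goal-HSVI algorithm terminates with an $\epsilon$-approximation of the optimal cost. Their proof reconstructs a policy from the search and estimates how often this policy hits the depth cutoff. We make two contributions: (1) We prove their theorem from a single inequality between the two bounds that the algorithm already stores. The induction step, adapted from Lincoln and Rantzer's analysis of value iteration, takes three lines. (2) The same proof shows that, for the unchanged algorithm, the cutoff need only be logarithmic in $1/\epsilon$, where the original cutoff is linear in $1/\epsilon$.

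## 1 Introduction

**Goal-POMDPs.** A *partially observable Markov decision process (POMDP)* describes an agent that controls a stochastic system without seeing its state. In a *Goal-POMDP*, the agent minimizes the expected undiscounted cost of reaching a target. Throughout, the model is finite, costs outside the target are positive, and the target is observable and reachable from every state.

**Heuristic search.** *Heuristic search value iteration (HSVI)* [Smith and Simmons, 2004; 2005] refines a lower and an upper bound on the optimal cost along simulated trials. Its convergence rests on discounting, which damps the gap between the bounds as values travel towards the root of the search. *Goal-HSVI* [Horák *et al.*, 2018] works without discounting. It starts from the uniform policy, limits the depth of the trials, and records finished histories in a closed list.

**Previous results.** The main theorem of [Horák *et al.*, 2018] states that Goal-HSVI terminates with precision $\epsilon$ when the cutoff is

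$$\overline T=\frac{\overline C}{c_{\min}}\cdot R,\qquad\text{where}\quad R=\frac{\overline C-\eta\epsilon}{(1-\eta)\epsilon}. \tag{1}$$

Here $\overline C$ is the largest expected cost of the uniform policy, $c_{\min}$ is the smallest cost outside the target, and $\eta\in[0,1)$ is a parameter. We know of no other proof of this theorem. Later work reuses the approach for deterministic POMDPs [Schutz *et al.*, 2025], or analyzes different algorithms for games [Tomášek *et al.*, 2021] and for reachability probabilities [Ho *et al.*, 2024].

Related bounds are known outside HSVI. Positive costs make the optimal cost approximable through finite horizons [Chatterjee *et al.*, 2016]. The ratio of total cost to step cost controls the speed and the error of value iteration [Bonet, 2007; Hansen, 2011], and logarithmic horizons are known for fully observable problems [Chen *et al.*, 2021]. Our argument is closest to that of [Lincoln and Rantzer, 2006; Rantzer, 2006]. There, the *relative* error of value iteration is shown to decay geometrically if every step costs at least a fixed fraction of the optimal cost-to-go. We borrow their device of splitting the step cost into two parts.

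**Our contributions.** We apply this device to the two changing bounds of Goal-HSVI and obtain an invariant of the closed list. (1) The invariant proves the theorem directly. No policy is extracted, no auxiliary values are propagated through the search tree, and no probability of a set of plays is estimated. (2) With no extra work, it allows $R$ in Equation (1) to be replaced by $\ln R$. Like the original theorem, our result concerns the basic algorithm with a fixed cutoff, and not its iterative-deepening variant.

Sections 2–4 recall the model and the algorithm. The proof is in Section 5.1.

## 2 Goal-POMDPs

We keep the notation of [Horák *et al.*, 2018]. The sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$ are finite. Playing $a$ in $s$ costs $c(s,a)$ and leads to $s'$ with probability $P_a(s,s')$. The agent then observes $o$ with probability $Q_a(o|s')$. The target $g$ is absorbing, free of cost, announced by its own observation, and reachable from every state. We assume $\mathcal S\ne\{g\}$ and $c_{\min}=\min_{s\neq g,\,a}c(s,a)>0$.

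A *belief* is a distribution over $\mathcal S$. The initial belief is $b_0$, and $b^s$ is the belief concentrated on $s$. When $a$ is played in $b$, the probability $O_a(o|b)$ of observing $o$ and the next belief $b_a^o$ are determined by

$$O_a(o|b)\,b_a^o(s')=\sum_s b(s)P_a(s,s')Q_a(o|s'). \tag{2}$$

The belief $b_a^o$ exists only when $O_a(o|b)>0$, and expressions involving it range over these observations. For a function $V$ on beliefs, write

$$H_aV(b)=c(b,a)+\sum_o O_a(o|b)\,V(b_a^o),\qquad c(b,a)=\sum_s b(s)c(s,a).$$

The optimal expected total cost $V^*(b)$ is concave, being an infimum over policies of linear functions of $b$. It satisfies the Bellman equation $V^*=\min_aH_aV^*$.

The *uniform policy* picks every action uniformly at random. It induces a finite Markov chain in which $g$ is reachable from every state, so its expected cost $\alpha_u(s)$ from each state $s$ is finite. We let $\overline C=\max_s\alpha_u(s)$, and note that $\overline C\ge c_{\min}$.

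## 3 The Bounds of HSVI

The upper bound is stored as a set $\Gamma$ of vectors, and the lower bound as a set $\Upsilon$ of belief-value pairs $(b_i,y_i)$:

$$\overline V(b)=\min_{\alpha\in\Gamma}\langle\alpha,b\rangle,\qquad \underline V(b)=\max\Big\{\sum_i\lambda_iy_i \;\Big|\; \lambda\ge0,\ \sum_i\lambda_ib_i=b\Big\}.$$

Goal-HSVI uses the *sawtooth* version of $\underline V$, in which at most one pair outside the corners $b^s$ may have positive weight. Everything below holds for both versions.

Initially, $\Gamma=\{\alpha_u\}$ and $\Upsilon$ holds one pair $(b^s,y_s)$ per state, with $0\le y_s\le V^*(b^s)$. Goal-HSVI takes these values from the fast informed bound [Hauskrecht, 2000], but any such values will do.

The procedure `update`$(b)$ adds the pair $(b,\min_aH_a\underline V(b))$ to $\Upsilon$. It also forms, for each action $a$, the vector

$$\alpha_a(s)=c(s,a)+\sum_{o\in\mathcal O,\,s'}P_a(s,s')Q_a(o|s')\,\alpha_a^o(s'),$$

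where $\alpha_a^o\in\Gamma$ attains $\overline V(b_a^o)$ and is any member of $\Gamma$ if $O_a(o|b)=0$. It adds to $\Gamma$ the vector $\alpha_a$ that minimizes $\langle\alpha_a,b\rangle$.

We need three standard properties of this procedure [Smith and Simmons, 2004]. The original proof relies on them as well, and we verify them for completeness.

**(P1) Monotonicity.** *An update never lowers $\underline V$ or raises $\overline V$ at any belief.* Indeed, $\Upsilon$ and $\Gamma$ only grow.

**(P2) Validity.** *At all times, $0\le\underline V(b)\le V^*(b)\le\overline V(b)\le\overline C\,(1-b(g))$.* The outer inequalities hold initially and persist by (P1). Inductively, every vector in $\Gamma$ is the cost vector of a policy: for $\alpha_a$, play $a$, observe $o$, and follow the policy of $\alpha_a^o$. Hence $V^*\le\overline V$. If all pairs satisfy $y_i\le V^*(b_i)$, then $\underline V\le V^*$ by concavity, and the Bellman equation gives the same property for the next pair.

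**(P3) Backup.** *Let $a^*$ minimize $H_a\underline V(b)$, and let primes mark values just after* `update`$(b)$. *Then*

$$\underline V'(b)\ge H_{a^*}\underline V(b),\qquad \overline V'(b)\le H_{a^*}\overline V(b).$$

The new pair gives the first inequality. The new vector gives the second, since $\langle\alpha_a,b\rangle=H_a\overline V(b)$ for every $a$ by Equation (2).

## 4 Goal-HSVI and Previous Proof

Algorithm 1 restates Goal-HSVI with the cutoff $T$ as a parameter. A *history* $\sigma$ is a sequence of action-observation pairs that is possible from $b_0$. It determines a belief, and its length $|\sigma|$ is the number of pairs. A history is *closed* if it belongs to $CL$. A *trial* is one call made on line 3.

> 1. Initialize $\underline V$ and $\overline V$ as in Section 3
> 2. $CL\leftarrow\emptyset$
> 3. **while** $\overline V(b_0)-\underline V(b_0)>\epsilon$ **do** `explore`$(b_0,\emptyset)$
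> 4. **procedure** `explore`$(b,\sigma)$
> 5. &emsp; **if** $\overline V(b)-\underline V(b)\le\eta\epsilon$ **or** $|\sigma|\ge T$ **then**
> 6. &emsp;&emsp; add $\sigma$ to $CL$ and **return**
> 7. &emsp; $a^*\leftarrow\arg\min_aH_a\underline V(b)$
> 8. &emsp; `update`$(b)$
> 9. &emsp; $O'\leftarrow\{o\mid O_{a^*}(o|b)>0,\ \sigma a^*o\notin CL\}$
> 10. &emsp; **if** $O'=\emptyset$ **then** add $\sigma$ to $CL$ and **return**
> 11. &emsp; $o^*\leftarrow\arg\max_{o\in O'}O_{a^*}(o|b)\,[\overline V(b_{a^*}^o)-\underline V(b_{a^*}^o)-\eta\epsilon]$
> 12. &emsp; `explore`$(b_{a^*}^{o^*},\sigma a^*o^*)$
> 13. &emsp; `update`$(b)$

Algorithm 1: Goal-HSVI [Horák *et al.*, 2018, Algorithm 4].

**Previous proof.** The original argument begins once the empty history is closed. It assembles a policy from the actions in use when histories were closed on line 10. It then freezes the bounds at the leaves of this policy, propagates them upwards into two auxiliary value functions, and compares these with the actual bounds. Next, it bounds the probability that the policy reaches the cutoff by a Markov-type estimate. Finally, it averages the gap over the two kinds of leaves.

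The argument is global because an undiscounted backup need not shrink the gap $\overline V-\underline V$. However, a backup adds the same positive cost to both bounds, and so it moves their *ratio* towards one. This can be checked at one history at a time.

## 5 Convergence of Goal-HSVI

### 5.1 Main Theorem

If $\epsilon\ge\overline C$, the initial bounds already have precision $\epsilon$ by (P2), and the algorithm stops at once for any cutoff. We therefore assume $0<\epsilon<\overline C$, so that $R>1$.

**Theorem 1.** *Consider a Goal-POMDP as in Section 2, and let $\eta\in[0,1)$. With any finite cutoff $T\ge\frac{\overline C}{c_{\min}}\ln R$, and in particular with the cutoff $\overline T$ of Equation (1), Goal-HSVI terminates with*

$$\underline V(b_0)\le V^*(b_0)\le\overline V(b_0)\le\underline V(b_0)+\epsilon .$$

*Proof.* Rounding $T$ up does not affect line 5, so let $T$ be an integer. Put $\gamma=1-c_{\min}/\overline C\in[0,1)$, with $\gamma^0=1$, and abbreviate $W=\overline V-\eta\epsilon$. By (P2), at all times,

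$$c(b,a)\ge c_{\min}(1-b(g))\ge(1-\gamma)\,W(b). \tag{3}$$

We claim that *every closed history, with belief $b$ and length $T-k$, satisfies*

$$\underline V(b)\ge(1-\gamma^k)\,W(b). \tag{4}$$

Updates preserve (4) by (P1). It thus suffices to check it at the moment of closing, which we do by induction on $k$.

On line 6, either $k=0$ or $\underline V(b)\ge W(b)$. In both cases (4) follows from $\underline V(b)\ge0$.

On line 10, we have $k\geq1$, and all successors under $a^*$ were closed before the update on line 8. Just before that update, they therefore satisfy $\underline V(b^o_{a^*})\ge(1-\theta)W(b^o_{a^*})$, where $\theta=\gamma^{k-1}$. With primes marking values after the update,

$$\begin{aligned}
\underline V'(b)&\ge H_{a^*}\underline V(b) &&\text{by (P3)}\\
&\ge\theta\,c(b,a^*)+(1-\theta)\,H_{a^*}W(b) &&\text{by induction}\\
&\ge\theta(1-\gamma)\,W'(b)+(1-\theta)\,W'(b) &&\text{by (3) and (P3).}
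\end{aligned}$$

The last expression equals $(1-\gamma^k)W'(b)$, which proves the claim.

We have $\gamma^T\le e^{-Tc_{\min}/\overline C}\le1/R$. So if the empty history is closed, (4) gives

$$\overline V(b_0)-\underline V(b_0)\;\le\;\eta\epsilon+\gamma^T\,W(b_0)\;\le\;\eta\epsilon+\frac{\overline C-\eta\epsilon}{R}\;=\;\epsilon. \tag{5}$$

Hence no trial starts in a closed history, and by line 9 no trial enters one. Each trial therefore closes a new history of length at most $T$. There are finitely many of these, so the loop on line 3 ends. Its exit condition and (P2) give the stated inequalities. $\square$

### 5.2 Remarks on the Cutoff

**Size of the search.** For $\overline C/c_{\min}=100$ and $R=1000$, Theorem 1 lowers the sufficient depth from 100,000 to 691. The proof also bounds the number of trials by $\sum_{t=0}^{\lceil T\rceil}(|\mathcal A||\mathcal O|)^t$. For a fixed model, a fixed $\eta$ and the logarithmic cutoff, this is polynomial in $1/\epsilon$.

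**The rate is attained.** For $\eta=0$ and the zero initial lower bound, the estimate $\gamma^T\overline C$ given by (5) cannot be improved. Take non-target states $s_0,\dots,s_T$, a single action of cost 1, and $b_0=b^{s_0}$. From $s_i$, move to $s_{\min(i+1,T)}$ with probability $\gamma\in(0,1)$ and to $g$ otherwise. Every $s_i$ has value $\overline C=1/(1-\gamma)$. The belief $b^{s_T}$ is met only at the cutoff, so its lower bound stays zero. Thus $\underline V(b_0)\le1+\gamma+\dots+\gamma^{T-1}$, and the gap at $b_0$ never drops below $\gamma^T\overline C$. This example makes no claim about better initial bounds.

## 6 Conclusions

The convergence of Goal-HSVI follows from one invariant: at a closed history $k$ steps from the cutoff, the lower bound is at least a fraction $1-\gamma^k$ of $\overline V-\eta\epsilon$. The quantity $\gamma=1-c_{\min}/\overline C$ acts on the relative gap as a discount factor acts on the absolute gap. This gives the theorem of Horák, Bošanský and Chatterjee in full, together with a cutoff logarithmic in $1/\epsilon$.
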